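\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sas}{\sigma_{\rm as}}
\newcommand{\nreg}{n_{\rm reg}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{The cost of MCMC estimation in terms of the asymptotic variance\\ when regeneration times cannot be identified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the regeneration times of a Markov chain can be identified, a stationary expectation can be estimated to accuracy $\eps$ in about $\nreg=\sigma^2/\eps^2+L$ steps. Here $\sigma^2$ bounds the asymptotic variance and $L$ bounds the length-biased mean of a regeneration cycle. Without identification, ergodic averages admit no guarantee in terms of these two constants. We show that a nonlinear function of the output does admit one, and we determine its price: at a fixed level of confidence, the minimax number of steps is of order
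\[
\nreg+L\,\nreg^{2/3}
\]
for all values of the parameters. For runs much longer than $L^3$, a simple estimator reproduces the regenerative estimator to first order, uniformly over all target functions which satisfy the Central Limit Theorem. The exponent 3 is optimal. We also obtain exact confidence intervals whose cost has the optimal leading constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem of computing $\theta=\pi(f)$ by simulating a Markov chain with stationary distribution $\pi$. For independent samples, a run of length $\sigma^2/\eps^2$ gives accuracy of order $\eps$ whatever the function $f$ is, provided its variance is at most $\sigma^2$. For Markov chain Monte Carlo (MCMC), the Central Limit Theorem (CLT) suggests the same rule with the asymptotic variance $\sas^2(f)$. One would like this rule to be a theorem, valid from a run length which depends on the chain but not on $f$.

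{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN09} proved such a theorem for an estimator which stops at a regeneration time. Its mean square error (MSE) is at most $(\sas^2/n)(1+n_0/n)$, where $n_0$ depends only on the law of the cycle length. Thus the cost of accuracy $\eps$ is of order
\begin{equation}\label{eq:nreg}
\nreg:=\frac{\sigma^2}{\eps^2}+L\qquad\text{whenever }\sas\le\sigma\text{ and }n_0+1\le L .
\end{equation}
The user must, however, identify the regeneration times. This normally requires an explicit minorization and a tractable transition density. In \cite{LMN13} the same authors dropped this requirement and bounded the error of the ordinary ergodic average. Two more constants then appear, which measure the size of $f$ and are not controlled by $\sas$ and $n_0$. They cannot be removed: there is a chain with $n_0=2$ on which, for every $n$, every weighted average can be arbitrarily inaccurate although $\sas=0$.

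This leaves a basic question open. Is it the \emph{existence} of regenerations which yields a guarantee in terms of the asymptotic variance, or is it \emph{knowing when they occur}? We call an estimator \emph{blind} if it uses only the numbers $f(X_0),f(X_1),\dots$ Our main result, Theorem \ref{th:main}, is that blind estimation is possible under exactly the assumptions of \cite{LMN09}, and that its minimax cost is
\[
n^*\asymp\nreg+L\,\nreg^{2/3}\asymp\frac{\sigma^2}{\eps^2}+L\Bigl(\frac{\sigma}{\eps}\Bigr)^{4/3}+L^{5/3}.
\]
There are therefore three regimes. Below $L^{5/3}$ steps no finite accuracy can be guaranteed. Between $L^{5/3}$ and $L^3$ steps the best possible error is of order $\sigma(L/n)^{3/4}$. Beyond $L^3$ steps it is of order $\sigma/\sqrt n$. With identified regenerations the last regime begins at $L$ steps.

In Section \ref{sec:reg} we split the partial sums into a martingale and a remainder. The remainder can be arbitrarily large, but its distribution has an atom, and our estimators exploit this atom.

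In Section \ref{sec:main} we state the main theorem. We also introduce a simple estimator which, for $n\gg L^3$, differs from the regenerative estimator by $o(\sas/\sqrt n)$ uniformly in $f$. In Section \ref{sec:conf} we use it to build exact confidence intervals whose cost has the leading constant 2 predicted by the CLT, in place of the constant $19.34$ of \cite{LMN09}.

The two halves of the main theorem are proved in Sections \ref{sec:upper} and \ref{sec:lower}. The examples in Section \ref{sec:ex} explain why the results must take the form they do. Earlier work, and the limits of ours, are discussed in Section \ref{sec:disc}.

\section{Regenerative structure}\label{sec:reg}

Let $P$ be a $\pi$-irreducible transition kernel on a Polish space, with stationary distribution $\pi$. Neither reversibility nor aperiodicity is assumed.

\begin{ass}[Small set]\label{as:small}
For some set $J$ with $\pi(J)>0$, some $\beta>0$ and some probability measure $\nu$, we have $P(x,\cdot)\ge\beta\nu(\cdot)$ for all $x\in J$.
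\end{ass}

Our estimators do not involve $J$, $\beta$ or $\nu$. In the analysis we use the splitting construction \cite{AN,Num}. We start the chain from $\nu$ at a time $T_0\le0$ and observe it from time 0 on. Splitting provides regeneration times $T_0<T_1<\cdots$ such that the blocks
\[
\Xi_k:=(X_{T_{k-1}},\dots,X_{T_k-1}),\qquad k\ge1,
\]
are i.i.d. We say that $\Xi_k$ \emph{starts} at $T_{k-1}$. Any other initial distribution can be treated by conditioning on the first regeneration time. One then adds to each error probability the probability that no regeneration has occurred by time 0, the end of the burn-in.

Let $\pi(|f|)<\infty$, $\theta:=\pi(f)$ and $\bar f:=f-\theta$. Write $\tau_k:=T_k-T_{k-1}$ and $m:=\Ex\tau_1$, and let $d_k$ be the sum of $\bar f$ over $\Xi_k$. By Kac's theorem $\Ex d_k=0$. As in \cite{LMN09}, put
\[
\sas^2:=\frac{\Ex d_1^2}{m},\qquad n_0:=\frac{\Ex\tau_1^2}{m}-1 .
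\]
The CLT holds for $f$ exactly when $\sas<\infty$, and $\sas^2$ is then the limiting variance \cite{BLL}. For $\sigma\ge0$ and $L\ge1$, let $\Cl(\sigma,L)$ be the class of all chains and functions as above with
\[
\sas\le\sigma,\qquad n_0+1\le L .
\]
Note that $m\le L$ on this class.

For $j\ge0$ define
\[
S_j:=\sum_{i=0}^{j-1}f(X_i),\qquad R(j):=\min\{k\ge0:T_k\ge j\},\qquad \Delta(j):=T_{R(j)}-j .
\]
When $T_0=0$, the regenerative estimator of \cite{LMN09} is $\hat\theta^{\rm reg}_n:=S_{T_{R(n)}}/T_{R(n)}$. We think of $\theta$ as the slope of the sequence $S_j$, and call
\[
W_j(t):=S_j-jt
\]
the \emph{residuals} at slope $t$. At the true slope,
\begin{equation}\label{eq:dec}
W_j(\theta)=M_j+G_j,\qquad M_j:=W_{T_{R(j)}}(\theta),\qquad G_j:=-\sum_{i=j}^{T_{R(j)}-1}\bar f(X_i).
\end{equation}
Let $\F_j$ be the $\sigma$-field generated by the blocks which start before time $j$, namely $\Xi_1,\dots,\Xi_{R(j)}$. The next lemma repeats the argument of \cite{LMN09} in the form we need.

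\begin{lem}\label{lem:ren}
Let $j\ge0$ and $b\ge1$.
\begin{itemize}
\item[(i)] $\Ex\Delta(j)\le n_0$.
\item[(ii)] For every nonnegative function $H$ of a block,
\[
\Ex\Bigl[\sum_{k=R(j)+1}^{R(j+b)}H(\Xi_k)\Bigm|\F_j\Bigr]\le\frac{b+n_0}{m}\,\Ex H(\Xi_1).
\]
\item[(iii)] $M_j-M_0$ is an $(\F_j)$-martingale, and $\Ex(M_{j+b}-M_j)^2\le\sas^2(b+n_0)$.
\end{itemize}
\end{lem}

\begin{proof}
Lorden's inequality \cite{Lor} states that the first partial sum of the $\tau_k$ which exceeds a level $x\ge0$ does so by at most $\Ex\tau_1^2/m$ on average. Taking $x=j-T_0-1$ gives (i); the case $j=T_0$ is trivial.

The sum in (ii) runs over the blocks which start in $[j,j+b)$. Given $\F_j$, a fresh sequence of blocks begins at $T_{R(j)}\ge j$. The number of terms is at most the number of fresh blocks needed to reach total length $b$. By (i) and Wald's identity the latter has mean at most $(b+n_0)/m$. Another application of Wald's identity gives (ii).

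Finally, $M_j-M_0=\sum_{k=R(0)+1}^{R(j)}d_k$, and the $R(j)$ are bounded stopping times. So (iii) follows from optional sampling, orthogonality of martingale increments and (ii).
\end{proof}

We have no control over the size of $G_j$, but we do control its empirical distribution. The values $G_j$ with $T_{k-1}<j\le T_k$ are determined by $\Xi_k$; we say that $\Xi_k$ \emph{produces} them. (For negative $j$ we use the same formula for $G_j$.) Define a probability measure and its distribution function by
\[
\mu(A):=\frac1m\,\Ex\sum_{j=T_0+1}^{T_1}\Ind(G_j\in A),\qquad F(x):=\mu((-\infty,x]).
\]
Since $G_j=0$ at every regeneration time,
\begin{equation}\label{eq:atom}
\mu(\{0\})\ge1/m\ge1/L .
\end{equation}

\begin{prop}\label{pr:dkw}
Let $j\ge0$ and let $\hat F$ be the empirical distribution function of $G_{j+1},\dots,G_{j+b}$. On $\Cl(\sigma,L)$,
\[
\Ex\sup_x|\hat F(x)-F(x)|\le44\sqrt{L/b}.
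\]
\end{prop}

The proof uses standard tools of empirical process theory and is given in Appendix \ref{sec:app}.

\section{Main Theorem}\label{sec:main}

A \emph{blind procedure of cost $n$} simulates one or more independent runs of the chain, started from $\nu$, whose lengths are fixed in advance and add up to $n$. It returns a possibly randomized function $\hat\theta$ of the observed values of $f$. Let $n^*(\sigma,L,\eps)$ be the least cost of a blind procedure such that
\[
\Pr(|\hat\theta-\theta|>\eps)\le1/10\qquad\text{throughout }\Cl(\sigma,L).
\]

\begin{thm}\label{th:main}
There are absolute constants $0<c<C<\infty$ such that for all $\sigma\ge0$, $L\ge1$ and $\eps>0$, with $\nreg=\sigma^2/\eps^2+L$,
\[
(i)\qquad n^*(\sigma,L,\eps)\le C\bigl(\nreg+L\,\nreg^{2/3}\bigr)
\]
and
\[
(ii)\qquad n^*(\sigma,L,\eps)\ge c\bigl(\nreg+L\,\nreg^{2/3}\bigr).
\]
The upper bound is attained by the average of $f$ over a data-dependent segment of a single run.
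\end{thm}

In particular, the blind and the regenerative costs have the same order if and only if $\nreg$ is at least of order $L^3$. We now show that well above this threshold even the constant is the same.

Fix positive integers $w$ and $\ell\ge3$, put $b:=w\ell$, and let $n\ge4b$. For a slope $t$, let $U_1^t\le\dots\le U_b^t$ be the ordered residuals $W_j(t)$ with $1\le j\le b$. Let $V_1^t\le\dots\le V_b^t$ be those with $n-b<j\le n$. Put
\begin{equation}\label{eq:strip}
\chi(t):=\min_{1\le i\le b-w}\max\bigl\{V^t_{i+w}-U^t_i,\;U^t_{i+w}-V^t_i\bigr\}.
\end{equation}
This function is continuous and tends to infinity as $|t|\to\infty$. The \emph{strip estimator} $\hat\theta_n$ is its smallest minimizer. Informally, we look for a thin strip in the plot of $S_j$ which contains the same range of ranks at both ends of the run.

We compare $\hat\theta_n$ with the unobservable quantity
\[
\theta_n^*:=\theta+\frac{M_n-M_0}{n}.
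\]
By Lemma \ref{lem:ren}, it has mean $\theta$ and variance at most $(\sas^2/n)(1+n_0/n)$, which is the MSE bound of \cite{LMN09}. Indeed, when $T_0=0$,
\begin{equation}\label{eq:star}
\theta_n^*-\theta=\bigl(1+\Delta(n)/n\bigr)\bigl(\hat\theta^{\rm reg}_n-\theta\bigr).
\end{equation}
We write $\|Y\|_2:=(\Ex Y^2)^{1/2}$.

\begin{thm}\label{th:strip}
Let $\ell\ge3L$. For every member of $\Cl(\sigma,L)$ there is an event $\Ev$ such that
\[
(i)\quad\Pr(\Ev^c)\le176\,\ell\sqrt{\frac Lb},\qquad\qquad
(ii)\quad\bigl\|(\hat\theta_n-\theta_n^*)\Ind_{\Ev}\bigr\|_2\le38\sqrt{\frac bn}\;\frac{\sas}{\sqrt n}.
\]
\end{thm}

\begin{cor}\label{cor:strip}
Let $n\ge1024L^3$, $\ell=\lceil3L\rceil$, $w=\lceil\sqrt{nL}\,\rceil$ and $\kappa:=(L^3/n)^{1/4}$. Then
\[
\Pr(|\hat\theta_n-\theta|>\eps)\le\frac{\sas^2}{n\eps^2}(1+110\kappa)^2+410\kappa .
\]
\end{cor}

\begin{rem}
The choice $\ell=\lceil\log n\rceil$, $w=\lceil\sqrt n\,\rceil$ needs no knowledge of the chain. By Theorem \ref{th:strip} and \eqref{eq:star}, for every chain with $n_0<\infty$, started at $T_0=0$, and every $\gamma>0$,
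\[
\sup_{f:\ \sas(f)<\infty}\Pr\Bigl(|\hat\theta_n-\hat\theta_n^{\rm reg}|>\gamma\,\frac{\sas(f)}{\sqrt n}\Bigr)\longrightarrow0 .
\]
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:strip}]
Let $\Ev$ be the event that in both windows the empirical distribution function of the $G_j$ is uniformly within $1/(2\ell)=w/(2b)$ of $F$. Proposition \ref{pr:dkw} and Markov's inequality give (i).

Assume that $\Ev$ occurs. Let $g_i$ and $g_i'$ be the ordered values of $G_j$ in the first and in the last window. The two empirical distribution functions differ by at most $w/b$, so
\begin{equation}\label{eq:inter}
g'_{i+w}\ge g_i\quad\text{and}\quad g_{i+w}\ge g_i'\qquad(1\le i\le b-w).
\end{equation}
By \eqref{eq:atom}, $b\mu(\{0\})\ge3w$. Hence each window has at most $bF(0-)+w/2$ negative values and at least $bF(0-)+5w/2$ nonpositive values. For $i_0:=\lfloor bF(0-)+w/2\rfloor+1$ we get $i_0+w\le b$ and
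\begin{equation}\label{eq:zero}
g_{i_0}=g_{i_0+w}=g'_{i_0}=g'_{i_0+w}=0 .
\end{equation}

Put $e_j:=M_j-M_0-(j/n)(M_n-M_0)$, and let $e$ be the maximum of $|e_j|$ over the two windows. By \eqref{eq:dec},
\[
W_j(t)=M_0+G_j+e_j+(\theta_n^*-t)j .
\]
From \eqref{eq:zero} we obtain $\chi(\theta_n^*)\le2e$. From \eqref{eq:inter} we obtain
\[
\chi(t)\ge|t-\theta_n^*|(n-2b)-2e\qquad\text{for all }t,
\]
using the first term in \eqref{eq:strip} when $t\le\theta_n^*$ and the second otherwise. Since $\chi(\hat\theta_n)\le\chi(\theta_n^*)$, it follows that
\[
|\hat\theta_n-\theta_n^*|\le\frac{4e}{n-2b}\le\frac{8e}{n}.
\]

It remains to bound $e$. We have $e\le\max(e',e'')+(b/n)|M_n-M_0|$, where
\[
e':=\max_{0\le j\le b}|M_j-M_0|,\qquad e'':=\max_{n-b\le j\le n}|M_n-M_j| .
\]
Doob's inequality and Lemma \ref{lem:ren} give $\|e'\|_2\le2\sas\sqrt{b+L}$ and $\|e''\|_2\le3\sas\sqrt{b+L}$. As $L\le b/3$ and $b\le n/4$,
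\[
\|e\|_2\le\sas\sqrt{13(b+L)}+\frac bn\,\sas\sqrt{n+L}\le4.7\,\sas\sqrt b .
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strip}]
Here $\ell\le4L$ and $3\sqrt{nL^3}\le b\le8\sqrt{nL^3}\le n/4$. Theorem \ref{th:strip} gives $\Pr(\Ev^c)\le410\kappa$ and $\|(\hat\theta_n-\theta)\Ind_\Ev\|_2\le(1+110\kappa)\sas/\sqrt n$. Apply Chebyshev's inequality on $\Ev$.
\end{proof}

\section{Confidence estimation}\label{sec:conf}

Now suppose that we require
\begin{equation}\label{eq:conf}
\Pr(|\hat\theta-\theta|>\eps)\le\alpha\qquad\text{throughout }\Cl(\sigma,L).
\end{equation}
Taking the median of independent repetitions \cite{JVV,NP}, we see from Theorem \ref{th:main} that a blind procedure achieves this at a cost of order $(\nreg+L\nreg^{2/3})\log(2/\alpha)$.

For small $\eps$ and $\alpha$ the constant in front of $(\sigma^2/\eps^2)\log(1/\alpha)$ matters. It is $19.34$ in \cite{LMN09}. Independent normal observations show that it cannot be below 2. We reach this value by combining the strip estimator with the method of Catoni \cite{Cat}.

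\begin{thm}\label{th:conf}
For every $\gamma\in(0,1/4]$ there is $C_\gamma<\infty$ such that, for all $\sigma$, $L$, $\eps$ and $\alpha\in(0,1)$, some blind procedure satisfies \eqref{eq:conf} at a cost of at most
\[
\Bigl[(2+10\gamma)\frac{\sigma^2}{\eps^2}+C_\gamma L^3\Bigr]\log\frac2\alpha .
\]
\end{thm}

\begin{proof}
Put $\kappa:=\gamma^2/8$ and $\ell:=\lceil3L\rceil$. Choose a multiple $b$ of $\ell$ and then an integer $n_1\ge4b$ such that $176\ell\sqrt{L/b}\le\kappa$ and $38\sqrt{b/n_1}\le\kappa$. This is possible with $n_1/L^3$ bounded in terms of $\gamma$. Let $n:=n_1+\lceil\gamma\sigma^2/\eps^2\rceil$. Then
\[
\operatorname{Var}\theta_n^*\le\frac{\sigma^2}{n-L}\le\frac{\eps^2}{\gamma},\qquad
\Pr(\Ev^c)\le\kappa,\qquad
\Ex|\hat\theta_n-\theta_n^*|\Ind_\Ev\le\frac{\kappa\eps}{\sqrt\gamma}.
\]

Let $\psi$ be the odd function equal to $-\log(1-x+x^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. It is nondecreasing and satisfies $\exp\psi(x)\le1+x+x^2/2$. The function $\exp\psi$ is 2-Lipschitz and bounded by 2. Compute the strip estimators $\hat\theta^{(1)},\dots,\hat\theta^{(l)}$ from $l$ independent runs of length $n$. Let $\hat\theta$ be the smallest zero of the nonincreasing function
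\[
\Psi(t):=\sum_{i=1}^l\psi\bigl(\gamma(\hat\theta^{(i)}-t)/\eps\bigr).
\]
The variable $Y:=\gamma(\theta_n^*-\theta-\eps)/\eps$ has mean $-\gamma$ and second moment at most $\gamma+\gamma^2$. Therefore
\[
\Ex\exp\psi\bigl(\gamma(\hat\theta_n-\theta-\eps)/\eps\bigr)\le\Ex\exp\psi(Y)+2\kappa\sqrt\gamma+2\kappa\le1-\frac\gamma2+\gamma^2 .
\]
By Markov's inequality,
\[
\Pr(\hat\theta>\theta+\eps)\le\Pr\bigl(\Psi(\theta+\eps)\ge0\bigr)\le\exp\{-l\gamma(1-2\gamma)/2\}.
\]
The other tail is bounded in the same way. So it suffices to take
\[
l:=\Bigl\lceil\frac{2\log(2/\alpha)}{\gamma(1-2\gamma)}\Bigr\rceil\le\frac{2+10\gamma}{\gamma}\log\frac2\alpha ,
\]
and the cost $nl$ is as claimed.
\end{proof}

\section{The cost of blind estimation I -- upper bound}\label{sec:upper}

The strip estimator needs the atom of $\mu$, of mass $1/L$, to stand out from the sampling error $\sqrt{L/n}$. This fails for $n\ll L^3$. We then use a second property of the atom: it is visited regularly throughout the run.

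The idea is as follows. Cut the run into $K$ batches. At the true slope, the residuals return every $O(L)$ steps to a thin tube. If the same happens at a wrong slope, then in most batches $G_j$ returns regularly to a new level. These levels together should carry $\mu$-mass of order $K/L$. This much mass is detectable once $K/L\gg\sqrt{L/n}$.

\subsection{The estimator}

Fix an integer $\ell$, a multiple $b$ of $\ell$ and a multiple $K$ of 3. Put
\[
n:=Kb,\qquad N:=n/\ell,\qquad\eta:=\sqrt{\ell/n}.
\]
Divide the times $1,\dots,n$ into $K$ consecutive \emph{batches} of length $b$, and also into $N$ consecutive \emph{slots} $D_1,\dots,D_N$ of length $\ell$. Let $a(s)$ be the index of the batch containing $D_s$.

A \emph{tube} is a sequence of compact intervals $I_1,\dots,I_K$ with $I_a\cap I_{a+1}\ne\emptyset$ for all $a<K$. Its \emph{size} is $\sum_a|I_a|$. At slope $t$, the tube \emph{captures} the slot $D_s$ if $W_j(t)\in I_{a(s)}$ for some $j\in D_s$. Define
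\[
\rho_1(t):=\text{the least size of a tube which captures at least $15N/16$ slots at slope $t$}.
\]
For a prescribed set of captured points this is a linear programme. Each constraint compares an endpoint with another endpoint or with a residual. So the minimum is attained, by a tube whose endpoints are residuals.

Let $F_1^t$ and $F_2^t$ be the empirical distribution functions of $W_j(t)$ over the first and the last third of the times $1,\dots,n$. Let $\rho_2(t)$ be the least $y\ge0$ such that
\begin{equation}\label{eq:rho2}
F_1^t(x)\le F_2^t(x+y)+\eta\quad\text{and}\quad F_2^t(x)\le F_1^t(x+y)+\eta\qquad\text{for all }x .
\end{equation}
Put $\rho:=\max(\rho_1,\rho_2)$. The \emph{tube estimator} $\tilde\theta_n$ is the smallest minimizer of $\rho$ over the finite set of segment averages
\[
\Bigl\{\frac{S_j-S_i}{j-i}:\ 0\le i<j\le n\Bigr\}.
\]
It can be computed in time polynomial in $n$, since $\rho_1(t)$ can be found by dynamic programming over the batches.

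\begin{thm}\label{th:tube}
Suppose that $\ell\ge L$ and
\begin{equation}\label{eq:K}
K\ge16+2^{25}\sqrt{\ell^3/n}.
\end{equation}
For every member of $\Cl(\sigma,L)$ there is an event $\Ev$ such that
\[
\Pr(\Ev^c)\le330\sqrt{L/\ell},\qquad\bigl\|(\tilde\theta_n-\theta)\Ind_\Ev\bigr\|_2\le1000\,\sas/\sqrt b .
\]
\end{thm}

\subsection{Sets of small mass are not visited regularly}

Put $\Lambda:=2^{18}\ell$. Define the \emph{cut points} $x_i:=\inf\{x:F(x)\ge i/\Lambda\}$ for $1\le i<\Lambda$, and let $x_0:=-\infty$, $x_\Lambda:=\infty$. The \emph{cells} are the open, possibly empty, intervals $A_i:=(x_{i-1},x_i)$, $1\le i\le\Lambda$. Since $F(x_i-)\le i/\Lambda\le F(x_i)$,
\begin{equation}\label{eq:cells}
\mu(A_i)\le1/\Lambda,\qquad\#\{i:x_i\in Q\}\le1+\Lambda\mu(Q)\quad\text{for every interval }Q .
\end{equation}

A slot is \emph{empty} if it contains no regeneration time. The slot $D_s$ is \emph{regular} if $s\ge2$ and $D_{s-1}$ is not empty. A \emph{staircase} is a monotone map $c:\{1,\dots,K\}\to\{1,\dots,\Lambda\}$ with $|c(K)-c(1)|\le K$. It \emph{captures} $D_s$ if $G_j\in A_{c(a(s))}$ for some $j\in D_s$.

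\begin{lem}\label{lem:stair}
If $\ell\ge L$, the probability that some staircase captures at least $N/2$ regular slots is at most $\Lambda2^{-N}$.
\end{lem}

\begin{proof}
Fix a staircase $c$. Let $\xi_s$ be the indicator that some block starting in $D_s$ produces a value in $A_{c(a(s))}\cup A_{c(a(s+1))}$, the second cell being omitted for $s=N$. Then $\xi_s$ is $\F_{s\ell+1}$-measurable. A block produces on average at most $2m/\Lambda$ values in two given cells, so Lemma \ref{lem:ren}(ii) gives
\[
\Ex[\xi_s\mid\F_{(s-1)\ell+1}]\le\frac{2(\ell+L)}{\Lambda}\le2^{-16}.
\]
Taking a union over the subsets of slots, we get $\Pr(\sum_s\xi_s\ge N/4)\le2^N2^{-4N}$.

If $D_s$ is regular, every $G_j$ with $j\in D_s$ is produced by a block starting in $D_{s-1}\cup D_s$. If it is also captured, then $\xi_{s-1}+\xi_s\ge1$. Thus capturing $N/2$ regular slots forces $\sum_s\xi_s\ge N/4$. Finally, the number of staircases is at most $2\Lambda\binom{2K-1}{K-1}\le\Lambda4^K\le\Lambda4^N$.
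\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{th:tube}]
Let $\Ev$ be the event that all of the following hold.
\begin{itemize}
\item[(a)] At most $N/16$ slots are empty.
\item[(b)] In both the first and the last third of the run, the empirical distribution function of the $G_j$ is uniformly within $\eta/2$ of $F$.
\item[(c)] No staircase captures $N/2$ or more regular slots.
\end{itemize}
The slot $D_s$ is empty exactly when $\Delta((s-1)\ell+1)\ge\ell$, which has probability at most $L/\ell$. So (a) fails with probability at most $16L/\ell$. By Proposition \ref{pr:dkw}, (b) fails with probability at most $176\sqrt{3L/\ell}\le305\sqrt{L/\ell}$. From $N\ge K$ and \eqref{eq:K} we get $N^{3/2}\ge2^{25}\ell$, hence $\Lambda\ell\le2^{-32}N^3\le2^N$. So (c) fails with probability at most $1/\ell$. Altogether $\Pr(\Ev^c)\le330\sqrt{L/\ell}$.

Let $I_a^0$ be the smallest interval containing $M_j$ for all $(a-1)b\le j\le ab$. These intervals form a tube; call its size $r$. All of $M_0,\dots,M_n$ lie in an interval $[v,v+r]$. Doob's inequality gives $\||I_a^0|\|_2\le4\sas\sqrt{b+L}\le6\sas\sqrt b$, so $\|r\|_2\le6K\sas\sqrt b$. It is therefore enough to prove that
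\begin{equation}\label{eq:goal}
|\tilde\theta_n-\theta|\le160\,r/n\qquad\text{on }\Ev .
\end{equation}
The rest of the argument is deterministic and assumes $\Ev$.

\medskip\noindent\emph{Step 1: $\rho(\tilde\theta_n)\le4r$.}
At a regeneration time $W_j(\theta)=M_j$. Hence at slope $\theta$ the tube $(I_a^0)$ captures every nonempty slot, and $\rho_1(\theta)\le r$ by (a). Since $G_j+v\le W_j(\theta)\le G_j+v+r$, (b) gives $\rho_2(\theta)\le r$.

Next, $\rho(t')\le\rho(t)+n|t-t'|$ for all $t,t'$. For $\rho_1$, replace $I_a$ by $I_a+(t-t')[(a-1)b,ab]$. For $\rho_2$, note that the changes in the residuals all lie in one interval of length $n|t-t'|$.

By (a), there are regeneration times $i$ in the first third and $j$ in the last third of the run. The average $t_0:=(S_j-S_i)/(j-i)$ satisfies $|t_0-\theta|=|M_j-M_i|/(j-i)\le3r/n$. Thus $\rho(\tilde\theta_n)\le\rho(t_0)\le4r$.

\medskip
Put $t:=\tilde\theta_n$ and $\delta:=\theta-t$, so that $W_j(t)=M_j+G_j+\delta j$. Suppose that \eqref{eq:goal} fails. We treat the case $\delta n>160r$. The case $\delta n<-160r$ is its mirror image and uses the second inequality in \eqref{eq:rho2}.

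\medskip\noindent\emph{Step 2: long intervals have small mass.}
In the first third of the run $W_j(t)\le G_j+v+r+\delta n/3$. In the last third $W_j(t)\ge G_j+v+2\delta n/3$. By (b) and \eqref{eq:rho2} with $y=4r$, for all $x$,
\[
F\Bigl(x-v-r-\frac{\delta n}{3}\Bigr)-\frac\eta2\le F_1^t(x)\le F_2^t(x+4r)+\eta\le F\Bigl(x+4r-v-\frac{2\delta n}{3}\Bigr)+\frac{3\eta}2 .
\]
The two arguments of $F$ differ by $\delta n/3-5r>0.3\,\delta n$. Consequently
\begin{equation}\label{eq:mass}
\mu\bigl((x,x+0.3\,\delta n]\bigr)\le2\eta\qquad\text{for all }x .
\end{equation}

\medskip\noindent\emph{Step 3: the tube meets few cut points.}
Let $(I_a)$ be a tube of size at most $4r$ which captures at least $15N/16$ slots at slope $t$. With sums and differences of sets taken elementwise, put
\[
I_a':=I_a-I_a^0,\qquad Q_a:=I_a'-\delta\,[(a-1)b,ab].
\]
Both sequences are tubes, and $(I_a')$ has size at most $5r$. For $j$ in batch $a$,
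\begin{equation}\label{eq:transfer}
W_j(t)\in I_a\quad\Longrightarrow\quad G_j\in Q_a .
\end{equation}
The union $Q$ of the $Q_a$ is an interval of length at most $\delta n+5r<1.2\,\delta n$. By \eqref{eq:mass}, $\mu(Q)\le8\eta$. By \eqref{eq:cells} and \eqref{eq:K},
\begin{equation}\label{eq:few}
\#\{i:x_i\in Q\}\le1+8\eta\Lambda\le K/16 .
\end{equation}

\medskip\noindent\emph{Step 4: the tube is monotone on most batches.}
Call $a$ \emph{good} if
\[
\sum_{i=a}^{a'}|I_i'|\le\frac{\delta b}{4}(a'-a+1)\qquad\text{for all }a'\text{ with }a\le a'\le K .
\]
Take the smallest index $a$ which is not good, together with a range $[a,a']$ which violates the inequality, and repeat to the right of $a'$. This covers all indices which are not good by disjoint ranges. Their total length is at most $20r/(\delta b)<K/8$.

Let $a$ be good and $a'\ge a+2$. For $y\in Q_a$ and $y'\in Q_{a'}$,
\[
y-y'\ge\delta b(a'-a-1)-\sum_{i=a}^{a'}|I_i'|\ge\frac{\delta b}{4}\bigl(3(a'-a)-5\bigr)>0 .
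\]
So $Q_{a'}$ lies strictly to the left of $Q_a$. In particular, each cut point belongs to $Q_a$ for at most two good indices $a$.

\medskip\noindent\emph{Step 5: a staircase.}
Call $a$ \emph{clean} if it is good and $Q_a$ contains no cut point. By \eqref{eq:few} and Step 4, at most $K/4$ indices are not clean. For clean $a$, the interval $Q_a$ lies in a single cell $A_{c(a)}$. The map $c$ is nonincreasing on clean indices. This follows from Step 4 for indices at distance at least two, and from $Q_a\cap Q_{a+1}\ne\emptyset$ for adjacent ones. By \eqref{eq:few}, its values differ by at most $K$. Hence $c$ extends to a staircase.

By \eqref{eq:transfer}, this staircase captures every slot which lies in a clean batch and is captured by $(I_a)$. By (a), at most $N/16+1\le N/8$ slots are not regular. So the staircase captures at least
\[
\frac{15N}{16}-\frac N4-\frac N8>\frac N2
\]
regular slots. This contradicts (c) and proves \eqref{eq:goal}.
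\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
Let $\ell:=\lceil6600^2L\rceil$. Let $b$ be the least positive multiple of $\ell$ with $b\ge2\cdot10^7\sigma^2/\eps^2$. Let $K$ be the least multiple of 3 with $K\ge\max(32,\,2^{18}\ell b^{-1/3})$. Then $2^{25}\sqrt{\ell^3/(Kb)}\le K/2$, so \eqref{eq:K} holds. By Theorem \ref{th:tube} and Chebyshev's inequality,
\[
\Pr(|\tilde\theta_n-\theta|>\eps)\le\frac1{20}+\frac1{20}.
\]
The cost $Kb$ is at most a constant multiple of $b+\ell b^{2/3}$, and $b$ is at most a constant multiple of $\nreg$.
\end{proof}

\section{The cost of blind estimation II -- lower bound}\label{sec:lower}

We construct partial sums which repeatedly climb a ladder and fall back. The chain regenerates on one rung near the middle, and nothing in the output marks this rung. A slow upward drift of the rung changes $\theta$. It can be detected only through the ends of the ladder, which are noisy.

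\begin{prop}\label{pr:lower}
If $L\ge10$, then $n^*(\sigma,L,\eps)\ge L\,\nreg^{2/3}/330$.
\end{prop}

\begin{proof}
Put $q:=\lfloor L/5\rfloor\ge2$, and define $p\in(0,1]$ and $v>0$ by
\[
\frac1p:=1+\frac{\sigma^2}{31q\eps^2},\qquad v:=\frac{11q\eps}{p}.
\]
Let $\varphi(z):=\sqrt{2/q}\,\sin(\pi(z-q)/q)$ for integers $q\le z\le2q$, and $\varphi(z):=0$ for other integers; in this proof $\pi$ is the number. Then $\sum_z\varphi(z)^2=1$ and $\sum_z(\varphi(z-1)-\varphi(z))^2=2-2\cos(\pi/q)\le\pi^2/q^2$. By the triangle inequality, for every integer $s$,
\begin{equation}\label{eq:shift}
\sum_z\bigl(\varphi(z-s)-\varphi(z)\bigr)^2\le\pi^2s^2/q^2 .
\end{equation}

\emph{The two chains.} Let $Z,Z',B$ be independent, where $Z$ and $Z'$ have mass function $\varphi^2$. In the first chain $B=0$. In the second, $B$ is Bernoulli with parameter $p$. Put $D:=Z+Z'-B$. The values of $f$ along a block are
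\[
\underbrace{v,\dots,v}_{Z'},\quad-vD,\quad\underbrace{0,\dots,0}_{4q-D},\quad\underbrace{v,\dots,v}_{Z}.
\]
Independent blocks of this kind are the output of a finite Markov chain, whose state is $(Z,Z',B)$ together with the position in the block. Assumption \ref{as:small} holds with $\beta=1$ and $J$ the set of last positions.

A block has sum $vB$ and length $4q+1+B\le5q\le L$, so $n_0+1\le L$. The first chain has $\theta=0$ and $\sas=0$. The second has
\[
\theta=\frac{vp}{4q+1+p}\ge\frac{11}{5}\eps,\qquad
\sas^2=\frac{(v-\theta)^2p(1-p)}{4q+1+p}\le31q\eps^2\Bigl(\frac1p-1\Bigr)=\sigma^2 .
\]
Both belong to $\Cl(\sigma,L)$, and their means differ by more than $2\eps$. If a procedure of cost $n$ succeeds for both with probability $9/10$, the total variation distance between the two laws of its observations must be at least $4/5$.

\emph{The distance.} Consider one run, and let $s_i:=B_1+\dots+B_i$. In block $i$, the path $S_j/v$ has a peak and a trough at the heights
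\[
Y_i^+=s_{i-1}+Z_i',\qquad Y_i^-=s_i-Z_i .
\]
The path starts at 0, climbs at unit speed to $Y_1^+$, drops to $Y_1^-$, waits for $4q-(Y_1^+-Y_1^-)$ steps, climbs to $Y_2^+$, and so on. This description does not involve the $B_i$ and is the same for both chains. Drop number $i$ occurs after time $iq$. So a run of length $n'$ is a fixed function of its first $\lfloor n'/q\rfloor$ pairs $(Y_i^+,Y_i^-)$.

All the runs together are thus determined by $N\le n/q$ pairs. Condition on the $N$ corresponding variables $B_i$, and let $\Sigma$ be their sum. The $2N$ heights are then independent. Each has its law under the first chain, shifted by an integer between 0 and $\Sigma$. The squared Hellinger distance $\sum(\sqrt{p_1}-\sqrt{p_2})^2$ is subadditive over products and dominates the squared total variation distance. By \eqref{eq:shift}, the conditional total variation distance is at most $\sqrt{2N}\,\pi\Sigma/q$. Averaging, with $\Ex\Sigma=pN$, we obtain
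\[
\frac45\le\frac{\sqrt2\,\pi\,pN^{3/2}}{q}\le4.5\,p\,n^{3/2}q^{-5/2}.
\]
Since $q\ge L/10$,
\[
n^{3/2}\ge\frac{q^{3/2}}{6}\Bigl(q+\frac{\sigma^2}{31\eps^2}\Bigr)\ge\Bigl(\frac L{10}\Bigr)^{3/2}\frac{\nreg}{186},
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
Clearly $n^*\ge1$. For $\sigma>0$, independent $\mathrm N(\theta,\sigma^2)$ observations belong to $\Cl(\sigma,1)$. The laws of $n$ of them for $\theta=0$ and $\theta=3\eps$ are at total variation distance at most $1.2\,\eps\sqrt n/\sigma$. Hence $n^*\ge(4/9)\sigma^2/\eps^2$.

If $L<10$, these two bounds suffice, because $\nreg+L\nreg^{2/3}\le11(\sigma^2/\eps^2+10)$. If $L\ge10$, use Proposition \ref{pr:lower} and $\nreg+L\nreg^{2/3}\le\sigma^2/\eps^2+2L\nreg^{2/3}$.
\end{proof}

\begin{rem}
The lower bound persists if the procedure also sees the states and knows $f$, as long as it is not given $P$. Let $\mathcal H$ be a common finite state space for the two chains above. Partition a set of $u|\mathcal H|$ tags into classes of size $u$, one for each state. Replace the state $x$ by the pair consisting of $f(x)$ and a fresh uniform tag from the class of $x$. The new chain has the same regeneration times and output. Now choose the partition uniformly at random. Given the original trajectories, the law of the $n$ tags is within $n^2/u$ of that of a uniform sample without replacement. So the tags carry no information in the limit $u\to\infty$.
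\end{rem}

\section{Examples}\label{sec:ex}

\begin{exam}[Averages with fixed weights fail]\label{ex:lin}
Let $Z_0=0$. Let $Z_1,Z_2,\dots$ be i.i.d., equal to 0 with probability $1/2$ and standard normal otherwise. Put
\[
X_i:=(Z_i,Z_{i+1}),\qquad f(z,z'):=\theta+A(z'-z).
\]
Assumption \ref{as:small} holds with $J=\{z'=0\}$ and $\beta=1$. The chain regenerates whenever $Z_j=0$, so $n_0=2$. As $W_j(\theta)=AZ_j$, we have $\sas=0$ for every $A$.

Consider weights $c_0,\dots,c_{n-1}$ with sum 1, and let $c_n:=0$. The weighted average has error
\[
\sum_{i=0}^{n-1}c_if(X_i)-\theta=A\sum_{j=1}^n(c_{j-1}-c_j)Z_j .
\]
Some coefficient on the right is nonzero, and the corresponding $Z_j$ is normal with probability $1/2$. So for every $n$ and $\eps$, the supremum over $A$ of the probability of an error larger than $\eps$ is at least $1/2$. This covers every deterministic burn-in and thinning. In contrast, by Theorem \ref{th:strip} the strip estimator equals $\theta$ exactly on $\Ev$.
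\end{exam}

\begin{exam}[One step in Assumption \ref{as:small} cannot be replaced by two]\label{ex:two}
In Example \ref{ex:lin}, let all the $Z_j$ be independent standard normal variables. Then $P^2(x,\cdot)=\pi$ for all $x$, and the CLT holds with variance 0. The output is a normal vector with mean $(\theta,\dots,\theta)$, whose covariance is $A^2$ times a fixed nonsingular matrix. As $A\to\infty$, any two given values of $\theta$ become indistinguishable. So no blind procedure has an error bound in terms of the asymptotic variance and the mixing time alone.
\end{exam}

\begin{exam}[The exceptional event is necessary]\label{ex:mse}
Consider any rule which reads the output of one run until an almost surely finite stopping time. For $f\equiv0$ there are $N$ and $x$ such that, with probability at least $1/2$, the rule reads at most $N$ values and returns a number in $[-x,x]$. Now let a block consist, with probability $(N+1)^{-2}$, of $N$ zeros followed by the value $(N+1)A$, and otherwise of the single value $A>x$. This chain is in $\Cl(0,2)$ and has $\theta=A$. The MSE of the rule is at least $(A-x)^2/(2(N+1)^2)$, which is unbounded in $A$. Thus the MSE bound of \cite{LMN09} does require identification, although its consequences for confidence estimation do not.
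\end{exam}

\section{Connections with other results}\label{sec:disc}

\subsection{Related nonasymptotic results}

The closest earlier results are those of \cite{LMN09,LMN13}. We have taken from them the constants $\sas$ and $n_0$, the device of looking ahead to the next regeneration, and the use of the inequality of Lorden. For the ergodic average, Theorem 3.1 of \cite{LMN13} bounds the root MSE by
\[
\frac{\sas}{\sqrt n}\Bigl(1+\frac{C_0(P)}{n}\Bigr)+\frac{C_1(P,f)+C_2(P,f)}{n}.
\]
Bernstein-type inequalities for Markov chains \cite{AB,Lem,Pau} likewise contain, besides a variance term, a supremum norm of $f$ or Orlicz norms of its sums within a block. Example \ref{ex:lin} shows that some term of this kind is unavoidable for averages. Theorems \ref{th:strip} and \ref{th:tube} have none.

Recent data-dependent inequalities for regenerative processes, such as \cite{BA}, work with observed regeneration times. Bertail and Cl\'emen\c{c}on \cite{BC} approximate these times by estimating the transition density, which requires regularity of the kernel. We do not try to recover the times at all. Uniform limit theorems and bounds related to Proposition \ref{pr:dkw} can be found in \cite{Lev,Jer}.

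For independent observations, optimal confidence bounds under a variance condition alone are due to Catoni \cite{Cat}, and to Lee and Valiant \cite{LV} when the variance is unknown. The influence function in Section \ref{sec:conf} is Catoni's.

Several other ingredients have classical relatives. Decomposition \eqref{eq:dec} is a martingale approximation in the spirit of Gordin \cite{Gor}. Fitting a slope from the two ends of the data recalls Bartlett's method \cite{Bar}, and searching for a thinnest strip recalls least median of squares \cite{Rou}. The squared sine distribution of Section \ref{sec:lower} is familiar from minimax theory \cite{Bic}. To our knowledge, the two estimators, the ladder construction and the rate in Theorem \ref{th:main} are new.

\subsection{Blind vs regenerative estimation}

Identification is hardest when only a power $P^h$ satisfies Assumption \ref{as:small}, since the density of $P^h$ is rarely available. Our results apply to the chain observed at every $h$-th step, with its own $\sas$ and $n_0$, and need no density. Example \ref{ex:two} shows that the thinning cannot in general be omitted. Under a geometric drift condition, explicit values of $L$ and $\sigma$ are given in Section 6 of \cite{LMN09}.

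The difficulty studied here is essentially one of nonreversible chains, a class which includes systematic scan Gibbs samplers, lifted samplers and many models of steady-state simulation. For a stationary reversible chain and $f\in L^2(\pi)$, the spectral theorem already bounds $n$ times the variance of the trapezoidal average over $n$ steps by the spectral integral which represents the asymptotic variance.

The numerical constants are not optimized. Those of Theorem \ref{th:tube} are far too large for practical use, and that theorem serves only to determine the order of the cost. Within the class $\Cl(\sigma,L)$, knowing the regeneration times is worth a factor of order $1+L/\nreg^{1/3}$ in simulation effort.

\appendix
\section{Proof of Proposition \ref{pr:dkw}}\label{sec:app}

We may assume $b\ge L$, since otherwise the bound exceeds 1. Write $\|\cdot\|$ for the supremum norm. Relabel the blocks which follow $\Xi_{R(j)}$ as $1,2,\dots$; they are i.i.d.\ and independent of $\F_j$. Let $H_k(x)$ be the number of values at most $x$ produced by block $k$. Put
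\[
\zeta_k:=H_k-\tau_kF,\qquad Z_s:=\zeta_1+\dots+\zeta_s,\qquad R:=R(j+b)-R(j).
\]
By the definition of $F$, the $\zeta_k$ are centred. The first $R$ blocks produce the values $G_i$ with $j+\Delta(j)<i\le j+b+\Delta(j+b)$. Therefore
\begin{equation}\label{eq:app1}
b\,\Ex\|\hat F-F\|\le\Ex\|Z_R\|+\Ex\Delta(j)+\Ex\Delta(j+b)\le\Ex\|Z_R\|+2L .
\end{equation}

Let $r:=\lceil2b/m\rceil\le3b/m$. By Lemma \ref{lem:ren}(ii), $\Ex R\le r$. Group the blocks $r$ at a time. The event $\{R>ir\}$ is independent of the blocks after the first $ir$, so
\[
\Ex\|Z_R\|\le\sum_{i\ge0}\Pr(R>ir)\;\Ex\max_{s\le r}\|Z_s\|\le2\,\Ex\max_{s\le r}\|Z_s\| .
\]
Let $\epsilon_k$ be independent random signs. Symmetrization and L\'evy's maximal inequality \cite{LT} each cost a factor of 2. Hence
\begin{equation}\label{eq:app2}
\Ex\|Z_R\|\le8\,\Ex\Bigl\|\sum_{k\le r}\epsilon_k\zeta_k\Bigr\|
\le8\,\Ex\Bigl\|\sum_{k\le r}\epsilon_kH_k\Bigr\|+8\,\Ex\Bigl|\sum_{k\le r}\epsilon_k\tau_k\Bigr| .
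\end{equation}

Condition on the blocks. Let $\tau:=(\tau_1,\dots,\tau_r)$ and $H(x):=(H_1(x),\dots,H_r(x))$, and let $|\cdot|$ be the Euclidean norm. The vector $H(x)$ takes finitely many values and increases coordinatewise from 0 to $\tau$. So for $x<y$,
\[
|H(y)-H(x)|^2\le|H(y)|^2-|H(x)|^2 .
\]
The right side is the variance of an increment of the process $x\mapsto\mathsf B(|H(x)|^2)$, where $\mathsf B$ is a Brownian motion. The Sudakov--Fernique inequality \cite{AT} states that, of two centred Gaussian processes, the one whose increments have larger variances has the larger expected supremum. With independent standard normal $\gamma_k$, Jensen's inequality and this comparison give
\[
\Ex\sup_x\sum_{k\le r}\epsilon_kH_k(x)\le\frac{1}{\Ex|\gamma_1|}\,\Ex\sup_x\sum_{k\le r}\gamma_kH_k(x)\le\frac{1}{\Ex|\gamma_1|}\,\Ex\sup_{u\le|\tau|^2}\mathsf B(u)=|\tau| .
\]
The supremum on the left is nonnegative and the signs are symmetric, so the conditional mean of $\|\sum_k\epsilon_kH_k\|$ is at most $2|\tau|$. That of $|\sum_k\epsilon_k\tau_k|$ is at most $|\tau|$. Since $\Ex|\tau|\le\sqrt{r\,\Ex\tau_1^2}\le\sqrt{3bL}$, inequalities \eqref{eq:app1} and \eqref{eq:app2} yield
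\[
b\,\Ex\|\hat F-F\|\le24\sqrt{3bL}+2L\le44\sqrt{bL}.\qquad\qed
\]

\end{document}
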